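# Decentralized Block Conjugate Gradient Method on the Stiefel Manifold: Latency Thins the Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate gradient (CG) method adapts to the whole spectrum of a problem. Decentralized guarantees, however, usually use only a condition number or an eigengap, and they multiply the iteration count by the diameter $D$ of the network or by a similar factor. This paper shows how much the spectrum saves in a network, for the eigenvector problem on the Stiefel manifold $\operatorname{St}(d,r)$ and for linear systems.

We prove a thinning law. For every spectrum, a pipelined block CG method takes, up to logarithms, $D$ times as many rounds as ordinary CG takes iterations on a random $1/(rD)$ fraction of the eigenvalues. If the eigenvalues are bounded by $a_1\ge a_2\ge\cdots$, this gives
$$\tilde{\mathcal O}\Big(D+\min_k\big\{k/r+D\sqrt{a_{k+1}/\epsilon}\big\}\Big)$$
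rounds. Whenever the minimum exceeds a constant multiple of $D$, we prove a matching lower bound. It holds on every connected graph, for all randomized algorithms that evaluate one local gradient per round. For data of unit trace, the optimal order is $(D^2/(r\epsilon))^{1/3}$, in place of the accelerated bound $D/\sqrt\epsilon$.

## 1 Introduction

When data are spread over a network, an iterative method pays both for its arithmetic and for the time that information takes to cross the network. We study this cost for the eigenvector problem
$$
\min\ \frac1n\sum_{i=1}^n f_i(x_i),\quad f_i(x)=-\tfrac12\operatorname{tr}(x^\top A_ix),\qquad \text{s.t. } x_1=\cdots=x_n\in\operatorname{St}(d,r). \tag{1}
$$
Here $\operatorname{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}$, and agent $i$ holds a matrix $A_i\succeq0$. Write $A=\frac1n\sum_iA_i$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. We also treat the problem for which CG was designed,
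$$
Hx=b,\qquad H=A+\mu I,\quad \mu>0, \tag{2}
$$
where all agents know $b$ and $\mu$.

In Euclidean space, the worst case over all spectra is well understood. Building on Arjevani & Shamir (2015), Scaman et al. (2017) showed that span algorithms need order $D\sqrt\kappa$ rounds per digit of accuracy, where $\kappa$ is the condition number. Accelerated gradient descent on a spanning tree attains this bound. Optimal gossip methods replace $D$ by the inverse square root of the network's spectral gap (Kovalev et al., 2020).

On the Stiefel manifold, decentralized gradient methods were developed by S. Chen et al. (2021), Deng & Hu (2023) and Li & Hu (2026), among others. For problem (1), Ye & Zhang (2021) proved a linear rate. Aguié et al. (2026) obtained the accelerated count $\sqrt{\lambda_r/(\lambda_r-\lambda_{r+1})}$, again multiplied by the full network factor. J. Chen et al. (2024) proposed a decentralized Riemannian CG method in order to bring the speed of CG to this setting. Their guarantee is asymptotic. It leaves open how many rounds CG can save in a network, which is the question studied here.

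On one machine, CG benefits from outlying and sparse eigenvalues (Axelsson & Lindskog, 1986; Beckermann & Kuijlaars, 2001). Block methods (O'Leary, 1980) trade iterations for wider products, and have been used to reduce synchronization (Grigori et al., 2016). Random blocks are known to deflate extreme eigenvalues (Musco & Musco, 2015; Frangella et al., 2023; T. Chen et al., 2025a,b). Matrix–vector lower bounds were proved by Simchowitz et al. (2018), Braverman et al. (2020) and Chewi et al. (2023). Closest to our bounds are the single-machine results of Dereziński et al. (2025), for $k$ outliers, and of Bakshi et al. (2022), where the exponent $1/3$ appears. Those lower bounds count products and do not charge for latency.

Our contributions are as follows.

1. **A thinning law for every spectrum** (Theorems 1 and 2). Up to logarithms, block CG with $B$ Gaussian columns converges like CG on a random $1/B$ fraction of the eigenvalues. We prove both directions, with no assumption on gaps, clusters or multiplicities. A network processes $rD$ columns in about the time it needs for one.
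2. **The optimal round complexity for every decay profile** (Corollary 1 and Theorem 3). The lower bound allows randomization and unlimited messages. It remains valid when the number of products is a constant fraction of the dimension, which is what makes it tight.
3. **A separation from span algorithms** (Proposition 1). On every spectrum, algorithms confined to the span of past gradients pay $D$ times the full CG count. They can be polynomially slower than optimal.

## 2 Preliminaries

### 2.1 Notation

The agents form a known connected undirected graph of diameter $D\ge1$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_H^2=v^\top Hv$. Let $[m]=\{1,\dots,m\}$ and $\lambda_{d+1}=0$. The real polynomials of degree at most $k$ form the space $\mathcal P_k$, and
$$\mathcal K_k(H,V)=\operatorname{range}[V,HV,\dots,H^{k-1}V].$$

A Gaussian matrix has independent standard normal entries. The letters $c,C$ denote absolute constants. The symbol $\tilde{\mathcal O}$ hides powers of logarithms of the dimension, the conditioning, the accuracy and the failure probability. Arithmetic is exact.

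### 2.2 Conjugate gradients and thinning

A *spectrum* is a finite list $\Lambda=(t_1,\dots,t_m)$ of positive numbers, with repetitions allowed.

**Definition 1.** The *CG count* $K(\Lambda,\xi)$ is the least $k$ for which some $p\in\mathcal P_k$ has $p(0)=1$ and $|p|\le\xi$ on $\Lambda$.

This is exactly the number of iterations that CG needs, for the worst right-hand side, to reduce the energy-norm error by the factor $\xi$ (Greenbaum, 1979).

**Definition 2.** Form $\Lambda_\theta$ by keeping each entry of $\Lambda$ independently with probability $\theta$. The *thinned count* $K_\theta(\Lambda,\xi)$ is the least $k$ with $\Pr[K(\Lambda_\theta,\xi)\le k]\ge\frac12$.

Taking powers of polynomials gives $K_\theta(\Lambda,\xi^j)\le jK_\theta(\Lambda,\xi)$. A polynomial loss in accuracy therefore costs only a logarithmic factor.

We also need a standard lower tail bound.

**Lemma 1.** Let $X_s\succeq0$ be independent random $m\times m$ matrices with $\|\sum_s\mathbb EX_s^2\|\le v$. With probability at least $1-me^{-1/(8v)}$,
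$$\sum_sX_s\succeq\sum_s\mathbb EX_s-\tfrac12I.$$

*Proof.* See Appendix A. ∎

## 3 Averaging problem on the network

**Assumption 1.** In one *round*, each agent computes one product $A_iv$ with $v\in\mathbb R^{d\times r}$, and then sends one message to each neighbor. These products are its only access to $A_i$.

For problem (1), such a product is one local gradient. For problem (2), $r$ is simply the allowed width. Each message of our algorithm is a single $d\times r$ matrix. The lower bounds allow arbitrary messages and shared randomness, and they let the output depend on everything that any agent has seen.

**Definition 3.** A point $x\in\operatorname{St}(d,r)$ is *$\epsilon$-accurate* for (1) if $\lambda_i(x^\top Ax)\ge\lambda_i-\epsilon$ for all $i\in[r]$. A vector $x$ is *$\eta$-accurate* for (2) if $\|x-H^{-1}b\|_H\le\eta\|H^{-1}b\|_H$.

For (1), $\epsilon$-accuracy implies an objective gap of at most $r\epsilon/2$, and it follows from a gap of at most $\epsilon/2$.

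The next lemma is classical pipelined broadcast and summation (Peleg, 2000).

**Lemma 2.** An agent that holds $V\in\mathbb R^{d\times B}$ can obtain $AV$ in $2D+\lceil B/r\rceil$ rounds.

*Proof.* See Appendix A. ∎

## 4 Decentralized block conjugate gradient method

### 4.1 The algorithm

By Lemma 2, a product with $rD$ columns takes about as long as a product with one column. We fill this spare capacity with random columns. Fix a failure probability $\delta\in(0,1)$ and set
$$
\theta=\frac1{rD},\qquad \ell=\log\frac{16d^2}{\delta},\qquad B=\lceil80\,rD\,\ell^2\rceil. \tag{3}
$$

> **Algorithm 1.** Decentralized block CG with $k$ iterations.
>
> 1. A root agent forms a block $V$. For (1), $V$ is Gaussian with $B+r$ columns. For (2), $V=[b,\Omega]$, where $\Omega$ is Gaussian with $B$ columns. Let $V_1$ be an orthonormal basis of its range.
> 2. For $j=1,\dots,k$, obtain $AV_j$ by Lemma 2. Orthonormalize it against the earlier blocks to get $V_{j+1}$, dropping dependent columns.
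> 3. For (1), take the top $r$ Ritz vectors of $A$ in $\mathcal K_k(A,V)$. For (2), take the minimizer of $\frac12x^\top Hx-b^\top x$ in this space.
> 4. Broadcast the result.

For (2) this is block CG augmented by random columns, as in T. Chen et al. (2025a). For (1) it is block Lanczos, which minimizes the objective over all Stiefel points with columns in the Krylov space. An iteration takes $\mathcal O(D\ell^2)$ rounds and uses no spectral information.

### 4.2 Convergence analysis

**Theorem 1** (Thinning law). Let $H\succ0$ be an $m\times m$ matrix with spectrum $\Lambda$ and condition number $\kappa$. Let $\Omega\in\mathbb R^{m\times B}$ be Gaussian. Let $\theta\in(0,1]$, $\xi>0$, $\delta\in(0,1)$ and $\ell\ge\log(8m/\delta)$.

(i) Suppose $B\ge80\ell^2/\theta$, and put $k=K_\theta(\Lambda,\xi)$. With probability at least $1-\delta$, for every $b$ some $x\in\mathcal K_{k+1}(H,[b,\Omega])$ satisfies
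$$\|b-Hx\|\le3m\kappa\xi\|b\|.$$

(ii) Conversely, let $1\le B,k\le m$. Suppose that for every $b$, with probability at least $\frac12$, some $x\in\mathcal K_k(H,[b,\Omega])$ satisfies $\|b-Hx\|\le\xi\|b\|$. Then
$$K_\theta(\Lambda,3m\kappa\xi)\le C(1+\theta B)\ell^2k.$$

*Proof.* See Appendix B. ∎

For $B$ of order $\ell^2/\theta$, the two parts determine the iteration count of block CG up to logarithms.

**Theorem 2** (Global convergence). With the parameters (3), the output of Algorithm 1 after at least $K+2$ iterations is accurate with probability at least $1-\delta$. Thus $\mathcal O(D\ell^2(K+1))$ rounds suffice. The number $K$ is as follows.

(a) For (2) with accuracy $\eta$, let $\Lambda$ and $\kappa$ be the spectrum and condition number of $H$. Then
$$K=K_\theta\big(\Lambda,\ \eta/(3d\kappa^{3/2})\big).$$

(b) For (1) with accuracy $\epsilon\le\lambda_1$, put $\kappa=2\lambda_1/\epsilon$ and $\Lambda_i=(\lambda_i-\lambda_j:\ j>r,\ \lambda_i-\lambda_j\ge\epsilon/2)$. Then
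$$K=\max_{i\in[r]}K_\theta\big(\Lambda_i,\ \sqrt\delta/(5(d\kappa)^{3/2})\big).$$

*Proof.* See Appendix C. ∎

The entries of $\Lambda_i$ are eigenvalues of the Riemannian Hessian of (1) at a minimizer.

A *profile* is a sequence $a_1\ge\cdots\ge a_d\ge a_{d+1}=0$. Define
$$
\mathcal T(a,\epsilon)=\min_{0\le k\le d}\Big\{\frac kr+D\sqrt{\frac{a_{k+1}}{\epsilon}}\Big\}. \tag{4}
$$

**Corollary 1.** Suppose $\lambda_j\le a_j$ for all $j$. Then Algorithm 1 solves (1) in $\tilde{\mathcal O}(D+\mathcal T(a,\epsilon))$ rounds, and (2) in $\tilde{\mathcal O}(D+\mathcal T(a,\mu))$ rounds.

*Proof.* See Appendix C. ∎

This corollary could also be derived from Lemma 2 and the deflation results cited above. The next theorem shows that it cannot be improved beyond logarithms.

**Theorem 3** (Optimality). There are absolute constants $c_0,C_0>0$ with the following property. Fix any connected graph and any profile with $\mathcal T(a,\epsilon)\ge C_0D$. Suppose a randomized algorithm is $\epsilon$-accurate for (1), with probability at least $\frac23$, on every instance with $\lambda_j\le a_j$ for all $j$. Then it uses at least $c_0\mathcal T(a,\epsilon)$ rounds. The same holds for (2) with $\mu=\epsilon$ and $\eta=\frac1{10}$.

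*Proof.* See Appendix D. ∎

When $\mathcal T(a,\epsilon)<C_0D$, Algorithm 1 already finishes within logarithmic factors of the time one message needs to cross the network.

The random columns are essential. A *span algorithm* for (2) lets each agent multiply only linear combinations of $b$ and of the product columns that have reached it. Its output lies in the span of $b$ and all product columns.

**Proposition 1.** For every $A\succeq0$ and every connected graph, there are a vector $b$ and a splitting into local matrices $A_i\succeq0$ on which every $\eta$-accurate span algorithm uses at least $D(K(\Lambda,\eta)-2)$ rounds. Here $\Lambda$ is the spectrum of $H$.

*Proof.* See Appendix D. ∎

Ordinary CG on a spanning tree attains this bound up to a constant factor and an additive $\mathcal O(D)$.

## 5 Examples

The following comparisons are consequences of the theorems. We report no numerical experiments.

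### 5.1 Decaying spectra

Let $a_j=j^{-p}$ with $p>0$ fixed and $d$ large. Balancing the two terms in (4) gives the order $(D^2/(r^p\epsilon))^{1/(p+2)}$.

Matrices of trace at most one satisfy this profile with $p=1$. For that profile, the hard instances in Appendix D have rank at most $k+1$ and norm at most $1/(k+1)$, so their trace is also at most one. Hence $(D^2/(r\epsilon))^{1/3}$ is the optimal order for normalized data, up to logarithms, once it exceeds a constant multiple of $D$.

For problem (2) with $r=1$ and $\kappa=1/\mu$, the round counts are as follows, up to logarithms.

| Method | Rounds | Ring of $n\le\kappa$ agents, $p=1$ |
|---|---|---|
| Accelerated gradient | $D\kappa^{1/2}$ | $n\kappa^{1/2}$ |
| Best span algorithm | $D\kappa^{1/(p+2)}$ | $n\kappa^{1/3}$ |
| Algorithm 1 | $D+(D^2\kappa)^{1/(p+2)}$ | $n^{2/3}\kappa^{1/3}$ |

For the lower bound in the second row, place eigenvalues at the $k+1$ Chebyshev extreme points of $[0,a_{k+1}]$, where $k\le\sqrt{a_{k+1}/\mu}$. The best error in degree $k$ is at least $1/\cosh2>\frac1{10}$, so Proposition 1 applies.

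### 5.2 Clustered spectra

Theorem 2 also detects structure that a profile misses. Suppose all but $k$ eigenvalues of $H$ take one of $s$ values, while the other $k$ lie anywhere. Then $K_\theta\le s+2\theta k$, so $\tilde{\mathcal O}(sD+k/r)$ rounds suffice. Only the $s$ repeated values pay for latency.

For (1), put $k=\lfloor rD/2\rfloor$ and suppose $r+k<d$. With probability at least $\frac12$, thinning removes all of $\lambda_{r+1},\dots,\lambda_{r+k}$. The round count is therefore
$$\tilde{\mathcal O}\Big(D\sqrt{\lambda_r/(\lambda_r-\lambda_{r+k+1})}\Big).$$
A larger network thus sees a larger eigengap.

## 6 Conclusion

In a network of diameter $D$, conjugate gradients can be run as if only one eigenvalue in $rD$ were present. The resulting round count is optimal up to logarithms for every decay profile, and it can grow sublinearly with $D$.

The results concern quadratic objectives, and the algorithm uses a spanning tree in place of a gossip matrix. For a single fixed spectrum, we prove that the thinning law is sharp for block Krylov methods. Whether it is sharp there against all randomized algorithms remains open.

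## References

- P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
- A. Bakshi, K. Clarkson, D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. *STOC*, 2022.
- B. Beckermann, A. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 2001.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- J. Chen, H. Ye, M. Wang, T. Huang, G. Dai, I. Tsang, Y. Liu. Decentralized Riemannian conjugate gradient method on the Stiefel manifold. *ICLR*, 2024.
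- S. Chen, A. Garcia, M. Hong, S. Shahrampour. Decentralized Riemannian gradient descent on the Stiefel manifold. *ICML*, 2021.
- T. Chen, C. Huber, E. Lin, H. Zaid. Preconditioning without a preconditioner. arXiv preprint, 2025a.
- T. Chen, E. Epperly, R. Meyer, C. Musco, A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv preprint, 2025b.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- K. Deng, J. Hu. Decentralized projected Riemannian gradient method for smooth optimization on compact submanifolds. arXiv:2304.08241, 2023.
- M. Dereziński, D. LeJeune, D. Needell, E. Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. *JMLR*, 2025.
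- P. Diaconis, S. Evans. Linear functionals of eigenvalues of random matrices. *Trans. Amer. Math. Soc.*, 2001.
- Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.
- A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 1979.
- L. Grigori, S. Moufawad, F. Nataf. Enlarged Krylov subspace conjugate gradient methods for reducing communication. *SIAM J. Matrix Anal. Appl.*, 2016.
- D. Kovalev, A. Salim, P. Richtárik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS*, 2020.
- S. Li, J. Hu. A retraction-free EXTRA method for decentralized optimization on the Stiefel manifold. arXiv:2604.23754, 2026.
- C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.
- D. O'Leary. The block conjugate gradient algorithm and related methods. *Linear Algebra Appl.*, 1980.
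- D. Peleg. *Distributed Computing: A Locality-Sensitive Approach*. SIAM, 2000.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- H. Ye, T. Zhang. DeEPCA: Decentralized exact PCA with linear convergence rate. *JMLR*, 2021.

## A Proofs for Lemmas 1 and 2

*Proof of Lemma 1.* Theorem 3.6 of Tropp (2012) states that independent symmetric random matrices $Y_s$ satisfy, for every $\beta>0$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_sY_s\Big)\ge t\Big]\le e^{-\beta t}\operatorname{tr}\exp\Big(\sum_s\log\mathbb Ee^{\beta Y_s}\Big).$$
Apply it to the matrices $-X_s$ together with the deterministic matrix $\sum_s\mathbb EX_s$. Since $X_s\succeq0$ and $\log Z\preceq Z-I$,
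$$\log\mathbb Ee^{-\beta X_s}\preceq-\beta\,\mathbb EX_s+\tfrac12\beta^2\,\mathbb EX_s^2.$$
With $t=\frac12$, the failure probability is at most $m\exp(-\beta/2+\beta^2v/2)$. Take $\beta=1/(2v)$. ∎

*Proof of Lemma 2.* Use a breadth-first tree rooted at the given agent, and cut $V$ into $\lceil B/r\rceil$ blocks. An agent at depth $j$ multiplies block $s$ in round $s+j$ and forwards the block to its children. In round $s+2D-j$, it sends its parent the sum of its own product and its children's sums, which were sent one round earlier. Each edge carries at most one matrix per direction per round. The root divides the total by $n$. ∎

## B The thinning law

The proof reweights the eigenvalues so that no single one has much influence on a polynomial. The weights show that a polynomial which is small on a random sample is small in a weighted sense everywhere. The random columns then remove exactly those eigenvalues whose weight was reduced.

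By rotation invariance, assume $H=\operatorname{diag}(t_1,\dots,t_m)$. Write $\omega_s$ for the columns of $\Omega$ and $\gamma_j$ for its rows. For $q\in\mathcal P_k$, let $|q|_0$ be the Euclidean norm of its coefficients.

### B.1 Weights and interpolation

The first lemma is a regularized form of the coherence-reducing reweighting of Cohen et al. (2015).

**Lemma 3.** Fix $k\ge0$, $h\ge1$ and $\tau>0$. For $u\in(0,1]^m$, give $\mathcal P_k$ the inner product with norm
$$\|q\|_u^2=\sum_ju_jq(t_j)^2+\tau|q|_0^2,$$
and define $\psi_j\in\mathcal P_k$ by $\langle\psi_j,q\rangle_u=\sqrt{hu_j}\,q(t_j)$. There is a choice of $u$ for which, with $S=\{j:u_j<1\}$,
$$
\|\psi_j\|_u\le1\ \ (j\in[m]),\qquad \|\psi_j\|_u=1\ \ (j\in S),\qquad \sum_j\psi_j\psi_j^\top\preceq hI. \tag{5}
$$
Outer products are taken in an orthonormal basis for this inner product.

*Proof.* Let $\phi_j=(1,t_j,\dots,t_j^k)^\top$ and $\Sigma(u)=\tau I+\sum_ju_j\phi_j\phi_j^\top$. Maximize
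$$\sum_j\log u_j-h\log\det\Sigma(u)$$
over $(0,1]^m$. Since $\Sigma(u)\succeq\tau I$, the objective tends to $-\infty$ when any $u_j\to0$. A maximizer therefore exists.

The derivative with respect to $\log u_j$ is
$$1-hu_j\phi_j^\top\Sigma(u)^{-1}\phi_j=1-\|\psi_j\|_u^2.$$
At the maximizer it is nonnegative, and it is zero if $u_j<1$. Finally, $\sum_j\langle\psi_j,q\rangle_u^2=h\sum_ju_jq(t_j)^2\le h\|q\|_u^2$. ∎

**Lemma 4.** Take the weights of Lemma 3, and let $p\in\mathcal P_k$ satisfy
$$\|p\|_u^2\le mh\xi^2. \tag{6}$$
Let $Y\subseteq[m]$ satisfy $\sum_{l\in Y}\langle\psi_j,\psi_l\rangle_u^2\le v$ for all $j\in Y$, and let $B\ge8(v+2)\ell$.

With probability at least $1-\delta$, we have $\|\Omega\|_F^2\le2mB$, and there is a linear map $b\mapsto q=(q_1,\dots,q_B)\in\mathcal P_k^B$ such that
$$t_j\langle\gamma_j,q(t_j)\rangle=p(t_j)b_j\qquad(j\in Y\cap S), \tag{7}$$
$$|p(t_j)|\le\xi\sqrt m,\qquad t_j\|q(t_j)\|\le\kappa\xi\sqrt{2m/B}\,\|b\|\qquad(j\notin S). \tag{8}$$

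*Proof.* Let $\Gamma$ be the Gram matrix of $(\psi_j)_{j\in Y\cap S}$. By (5), its diagonal entries equal one. Define
$$\mathcal Lq=\big(\sqrt{hu_j}\,\langle\gamma_j,q(t_j)\rangle\big)_{j\in Y\cap S}.$$
Then $\mathcal L\mathcal L^\top=\sum_sX_s$, where $X_s=\operatorname{diag}(\omega_s)\Gamma\operatorname{diag}(\omega_s)$ and $\omega_s$ is restricted to $Y\cap S$.

We have $\mathbb EX_s=I$. The matrix $\mathbb EX_s^2$ is diagonal, with entries $\sum_l\Gamma_{jl}^2+2\le v+2$. Lemma 1, applied to $X_s/B$, gives $\mathcal L\mathcal L^\top\succeq\frac B2I$ except with probability $me^{-\ell}$. The chi-square tail bound gives $\|\Omega\|_F^2\le2mB$ except with probability $e^{-mB/8}$. These two probabilities sum to less than $\delta$.

Let $q$ be the minimum-norm solution of
$$\mathcal Lq=\big(\langle\psi_j,p\rangle_u\,b_j/t_j\big)_{j\in Y\cap S}.$$
It depends linearly on $b$ and satisfies (7). Moreover,
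$$\sum_s\|q_s\|_u^2\le\frac2B\cdot\frac{\|p\|_u^2\|b\|^2}{\min_jt_j^2}.$$
If $j\notin S$, then $u_j=1$, so every $g\in\mathcal P_k$ has $|g(t_j)|\le\|g\|_u/\sqrt h$. Together with (6), this gives (8). ∎

### B.2 Proof for Theorem 1(i)

Note that $k\le m$. Call $Y\subseteq[m]$ *easy* if some $p_Y\in\mathcal P_k$ has $p_Y(0)=1$ and $|p_Y(t_j)|\le\xi$ for all $j\in Y$.

Write $p_Y=\prod_l(1-z_lt)$. Replacing each $z_l$ by $\max(\operatorname{Re}z_l,0)$ does not increase $|p_Y|$ on $(0,\infty)$. We may therefore assume that $p_Y\ge1$ on $(-\infty,0]$.

There are finitely many easy sets. Choose $\tau>0$ with $\tau|p_Y|_0^2\le\xi^2$ for all of them, and apply Lemma 3 with $h=8\ell/\theta$.

Sample $Y$ at rate $\theta$, and put $X_j=\mathbf 1_{j\in Y}\,\psi_j\psi_j^\top/(\theta h)$. By (5), $\sum_j\mathbb EX_j^2\preceq I/(\theta h)$. By Lemma 1, except with probability $(k+1)e^{-\ell}\le\frac14$,
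$$\tfrac12\|g\|_u^2\le\theta^{-1}\sum_{j\in Y}u_jg(t_j)^2+\tau|g|_0^2\qquad\text{for all }g\in\mathcal P_k.$$
The set $Y$ is easy with probability at least $\frac12$, so some easy set satisfies this inequality. Its polynomial $p=p_Y$ obeys
$$\|p\|_u^2\le2(m/\theta+1)\xi^2\le mh\xi^2.$$

Now apply Lemma 4 to the full index set $[m]$. By (5) we may take $v=h$, and $8(h+2)\ell\le B$. Put
$$x=H^{-1}(I-p(H))b+\sum_sq_s(H)\omega_s\in\mathcal K_{k+1}(H,[b,\Omega]).$$
By (7), its residual vanishes on $S$. Using (8) on the other coordinates,
$$
\Big\|p(H)b-H\sum_sq_s(H)\omega_s\Big\|\le\big(\sqrt m+2m\kappa\big)\xi\|b\|\le3m\kappa\xi\|b\|. \tag{9}
$$
The left side is $\|b-Hx\|$. ∎

### B.3 Proof for Theorem 1(ii)

We may assume $3m\kappa\xi<1$, since otherwise the thinned count is zero.

**Step 1: a polynomial of small weighted norm.** Take $b=\omega_0$ to be an independent Gaussian vector. Every residual from the Krylov space has the form $\sum_{s=0}^Bq_s(H)\omega_s$, with $q_s\in\mathcal P_k$ and $q_0(0)=1$.

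Choose $M$ so large that, with probability at least $\frac38$, some such residual has norm at most $\xi\|\omega_0\|$ and has $\sum_s|q_s|_0^2\le M$. Apply Lemma 3 with $\tau=\xi^2/M$ and $h=64B\ell$.

Let $\tilde\gamma_j$ be the rows of $[\omega_0,\Omega]$, and put $X_j=h^{-1}(\tilde\gamma_j\tilde\gamma_j^\top)\otimes(\psi_j\psi_j^\top)$. Then $\sum_j\mathbb EX_j^2\preceq(B+3)I/h$. By Lemma 1, except with probability $(m+1)^2e^{-2\ell}\le\frac1{16}$, every $q\in\mathcal P_k^{B+1}$ satisfies
$$\tfrac12\sum_s\|q_s\|_u^2\le\sum_ju_j\langle\tilde\gamma_j,q(t_j)\rangle^2+\tau\sum_s|q_s|_0^2.$$
Also $\|\omega_0\|^2\le8m$, except with probability $\frac18$. All three events hold for some realization. Its polynomial $p=q_0$ has $p(0)=1$ and $\|p\|_u^2\le2(8m+1)\xi^2$, which implies (6).

**Step 2: a determinant.** Sample $Y$ at rate $\theta$. For each $j$, the sum $Z_j=\sum_{l\in Y}\langle\psi_j,\psi_l\rangle_u^2$ has independent terms in $[0,1]$ and mean at most $\theta h$. Hence $\mathbb Ee^{Z_j}\le e^{2\theta h}$. With probability at least $\frac12$, every $Z_j$ is therefore at most $v=2\theta h+\ell$.

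Fix such a set $Y$. Apply Lemma 4 with $B'=\lceil8(v+2)\ell\rceil$ columns, and fix a successful matrix $\Omega'$ with nonzero rows. Let $q^{(s)}$ be the image of its $s$-th column under the linear map of that lemma. Define the $B'\times B'$ matrix polynomial
$$P(t)=p(t)I-t\,[q^{(1)}(t),\dots,q^{(B')}(t)].$$

For $j\in Y\cap S$, equation (7) says that the $j$-th row of $\Omega'$ annihilates $P(t_j)$. Thus $\det P(t_j)=0$. For $j\notin S$, the bounds (8) give
$$\|P(t_j)\|\le\xi\sqrt m+\kappa\xi\sqrt{2m/B'}\,\|\Omega'\|_F\le3m\kappa\xi<1.$$
So $\det P$ equals one at zero and is at most $3m\kappa\xi$ in modulus on the sampled eigenvalues. Its degree is at most $B'(k+1)\le C(1+\theta B)\ell^2k$. ∎

## C Global convergence

### C.1 Proof for Theorem 2

The round count follows from Lemma 2. Accuracy can only improve as the Krylov space grows.

(a) Theorem 1(i) gives a vector in the Krylov space with residual at most $\eta\kappa^{-1/2}\|b\|$. Its relative $H$-norm error is at most $\eta$. The algorithm minimizes this error over the space.

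(b) Work in an eigenbasis of $A$, and put $\xi=\sqrt\delta/(5(d\kappa)^{3/2})$. Let $V'$ be the first $r$ rows of $V$, and let $Z$ be an orthonormal basis of $\ker V'$ that depends only on $V'$. Then
$$VZ=\begin{pmatrix}0\\ \Omega\end{pmatrix},\qquad V(V')^+=\begin{pmatrix}I\\F\end{pmatrix},$$
where $\Omega$ is Gaussian with $B$ columns. The mean of the inverse Wishart distribution gives $\mathbb E\|F\|_F^2=(d-r)r/(B-1)\le d$. Hence $\|F\|^2\le2d/\delta$, except with probability $\delta/2$.

Fix $i\in[r]$. Let $I_i$ be the set of indices $j$ that occur in $\Lambda_i$, and put $H_i=\lambda_iI-A$. The restriction of $H_i$ to $I_i$ has condition number at most $\kappa$. Apply the construction in B.2 to this restriction and to the rows $I_i$ of $\Omega$, with failure probability $\delta/(2r)$. If $I_i$ is empty, use $p=1$ and $q=0$.

For $z\in\operatorname{span}(e_1,\dots,e_i)\subseteq\mathbb R^r$, let $b=(z;Fz)$. Let $q$ be the image of $b|_{I_i}$, and define
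$$w=p(H_i)b-H_i\sum_sq_s(H_i)\begin{pmatrix}0\\ \omega_s\end{pmatrix}\in\mathcal K_{K+2}(A,V).$$
This vector depends linearly on $z$, and its coordinates behave as follows.

- For $j\le i$, we have $w_j=p(\lambda_i-\lambda_j)z_j$. Since $p\ge1$ on $(-\infty,0]$, it follows that $\|w\|\ge\|z\|$.
- For $i<j\le r$, we have $w_j=0$.
- On $I_i$, inequality (9) bounds the norm by $3d\kappa\xi\|F\|\|z\|$.
- Every remaining index has $\lambda_i-\lambda_j<\epsilon/2$.

Consequently,
$$w^\top H_iw\le\tfrac\epsilon2\|w\|^2+\lambda_1(3d\kappa\xi)^2\,\frac{2d}\delta\,\|z\|^2\le\epsilon\|w\|^2.$$
The Krylov space thus contains an $i$-dimensional subspace on which the Rayleigh quotient of $A$ is at least $\lambda_i-\epsilon$. The Courant–Fischer theorem and a union bound over $i$ finish the proof. ∎

### C.2 Proof for Corollary 1

Fix $k$, and let $\xi$ be the accuracy parameter in Theorem 2. By Markov's inequality, with probability at least $\frac12$, at most $2\theta k$ of the indices $j\le k$ survive thinning.

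For (2), remove each survivor with a factor $1-t/(\lambda_j+\mu)$. These factors have modulus at most one on $[\mu,\mu+\lambda_{k+1}]$. Multiplying by a Chebyshev polynomial for that interval gives
$$K\le2\theta k+C\sqrt{1+\lambda_{k+1}/\mu}\,\log(2/\xi).$$

For (1), consider each $\Lambda_i\subseteq[\epsilon/2,\lambda_i]$.

- If $\lambda_i\le2\lambda_{k+1}$, a Chebyshev polynomial of degree at most $C(1+\sqrt{\lambda_{k+1}/\epsilon})\log(2/\xi)$ suffices.
- Otherwise, the entries with $j>k$ lie in $[\lambda_i/2,\lambda_i]$. Remove the survivors with $j\le k$ by linear factors, each of modulus at most $\kappa$. Then multiply by $(1-t/\lambda_i)^s$, where $s=\lceil2\theta k\log_2\kappa+\log_2(1/\xi)\rceil$.

Since $D\theta=1/r$, Theorem 2 gives both bounds after minimizing over $k$. ∎

## D Lower bounds

### D.1 Alternating queries to two unitaries

Let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, where each summand is $\mathbb C^N$. Let $U_1:\mathcal H_1\to\mathcal H_2$ and $U_2:\mathcal H_2\to\mathcal H_1$ be independent Haar unitaries. Put
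$$U(x_1,x_2)=(U_2x_2,\ U_1x_1).$$
For a real number $J\ge2$ and a fixed unit vector $b\in\mathcal H_1$, define
$$\rho=1-1/J,\qquad R=(I-\rho U)^{-1},\qquad X=\sqrt{1-\rho^2}\,Rb.$$

A *forward query* applies $U_1$ or $U_2$ to a vector. A *backward query* applies one of their adjoints. A *phase* is a prescribed number of adaptive queries to just one of the two unitaries.

**Lemma 5.** There is an absolute constant $c>0$ with the following property. Suppose $J\le cN$. An algorithm makes $Q$ queries in $P$ phases, where $1\le Q\le cN$ and $1\le P\le cJ$, and outputs a unit vector $z$. Then
$$\Pr[\operatorname{Re}z^*X\ge0.99\|X\|]\le0.6,\qquad \Pr[\tfrac12\le\|X\|\le2]\ge0.98.$$

*Proof.* We show that the posterior mean of $X$ stays small. Condition on the algorithm's randomness. For small $c$, we have $N-Q-2\ge N/2$.

**Step 1: the posterior resolvent.** The answers so far determine a partial isometry $\hat U$. Let
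$$\Pi=I-\hat U^*\hat U,\qquad \Pi'=I-\hat U\hat U^*$$
be the projections onto the unexplored domain and the unexplored range.

By discarding known components, we may assume that each query is a unit vector in the relevant unexplored subspace. It then adds a term $pq^*$ to $\hat U$, with unit vectors $q\in\operatorname{range}\Pi$ and $p\in\operatorname{range}\Pi'$.

By Haar invariance and induction, the conditional law of $U$ is that of $\hat U+W$. Here $W$ consists of two independent Haar isometries between the unexplored subspaces. So in a forward query the algorithm chooses $q$, and $p$ is uniform on the unit sphere of the unexplored range of that unitary. In a backward query it chooses $p$, and $q$ is uniform.

The law of $W$ is invariant under multiplication by a unit complex number. Also $\|\hat U+\zeta W\|\le1$ for $|\zeta|\le1$. The mean value property in $\zeta$ gives
$$\hat R:=\mathbb E[R\mid\text{answers}]=(I-\rho\hat U)^{-1}.$$
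Thus $y=\hat Rb$ and $M=\hat R+\hat R^*-I$ are martingales, starting at $b$ and $I$. Direct multiplication shows that
$$
M=\hat R^*\big((1-\rho^2)I+\rho^2\Pi\big)\hat R=\hat R\big((1-\rho^2)I+\rho^2\Pi'\big)\hat R^*. \tag{10}
$$
In particular, $M\succeq0$, and at every time
$$
(1-\rho^2)\,\mathbb E\|y\|^2+\rho^2\,\mathbb E\|\Pi y\|^2=1,\qquad \rho^2\|\hat R\Pi'\|_F^2\le\operatorname{tr}M. \tag{11}
$$
A unit vector $p\in\operatorname{range}\Pi'$ has $p^*\hat R=p^*$, so $p^*Mp=1$. By (10),
$$
(1-\rho^2)\|\hat Rp\|^2+\rho^2\|\Pi\hat Rp\|^2=1. \tag{12}
$$

**Step 2: one query.** By the Sherman–Morrison formula, a query changes $y$ by
$$\Delta y=\frac{\rho\,(q^*y)\,\hat Rp}{1-\rho\,q^*\hat Rp}.$$
By (12), $\rho\,q^*\hat Rp$ is a linear or conjugate-linear form of norm at most one in whichever vector is random.

Let $w$ be uniform on the unit sphere of $\mathbb C^{N'}$, with $N'\ge3$. For every linear map $F$ and every $\|\alpha\|\le1$,
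$$
\frac{\|F\|_F^2}{N'}\le\mathbb E\frac{\|Fw\|^2}{|1-\alpha^*w|^2}\le\frac{\|F\|_F^2}{N'-2}. \tag{13}
$$
To see this, average over multiplication of $w$ by unit complex numbers. This replaces the denominator by $1-|\alpha^*w|^2$. Taking $\alpha$ parallel to $e_1$, the new denominator lies between $1-|w_1|^2$ and $1$. Finally, $\mathbb E[ww^*/(1-|w_1|^2)]$ is diagonal, with first entry $1/(N'-2)$ and all others $1/(N'-1)$.

Write $\mathbb E'$ for expectation given the past. Equations (11)–(13) yield
$$
\mathbb E'\|\Delta y\|^2\le\frac{2\operatorname{tr}M}{N}\,|q^*y|^2\quad\text{(forward)},\qquad
\mathbb E'\|\Delta y\|^2\le\frac{2\rho^2\|\Pi y\|^2}{(1-\rho^2)N}\quad\text{(backward)}. \tag{14}
$$

**Step 3: one phase.** Consider a phase that queries $U_1$. The other case is symmetric. The projection $\Pi_2$ onto the unexplored domain of $U_2$ does not change during the phase. Hence $\Pi_2y$ is a martingale throughout it. By (11), its expected squared increments sum to at most $\rho^{-2}$.

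The unexplored range of $U_1$ and the unexplored domain of $U_2$ both lie in $\mathcal H_2$. Their intersection has dimension at least $N-Q\ge N/2$. On this intersection $\hat U=0$, so $\Pi_2\hat R$ acts as the identity. The lower bound in (13) then shows that each forward query satisfies
$$\mathbb E'\|\Pi_2\Delta y\|^2\ge\tfrac12\rho^2|q^*y|^2.$$
However many queries the phase contains, it follows that
$$
\mathbb E\sum_{\text{forward queries in the phase}}|q^*y|^2\le2\rho^{-4}\le32. \tag{15}
$$

**Step 4: all phases.** Stop when $\operatorname{tr}M$ first exceeds $800N$. This nonnegative martingale starts at $2N$, so stopping has probability at most $1/400$. Let $\tilde y$ be the stopped value of $y$. Orthogonality of martingale increments, together with (11), (14) and (15), gives
$$(1-\rho^2)\,\mathbb E\|\tilde y\|^2\le\frac2J(1+51200P)+\frac{2Q}N\le\frac1{400}$$
for small $c$. On the stopping event, use Cauchy–Schwarz and (11). For the final value of $y$, we obtain
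$$
\mathbb E\operatorname{Re}z^*X\le\sqrt{1-\rho^2}\,\mathbb E\|y\|\le\tfrac1{20}+\tfrac1{20}. \tag{16}
$$

**Step 5: the norm of $X$.** The matrix $O=U_2U_1$ is Haar distributed. Identity (10), applied to $U$ itself, gives
$$\|X\|^2=1+2\operatorname{Re}\sum_{j\ge1}\rho^{2j}\,b^*O^jb.$$
The summands are orthogonal in $L^2$, because multiplying $O$ by a unit complex number preserves its law. Diaconis & Evans (2001) show that $\mathbb E|\operatorname{tr}O^j|^2=\min(j,N)$. By conjugation invariance we may average over $b$, which gives
$$\mathbb E|b^*O^jb|^2=\frac{N+\min(j,N)}{N(N+1)}\le\frac2N.$$
Therefore, for small $c$,
$$\mathbb E\big|\|X\|-1\big|\le\mathbb E\big|\|X\|^2-1\big|\le\sqrt{8J/N}\le0.01.$$
Markov's inequality proves the second assertion of the lemma.

With (16), we also get $\mathbb E[\operatorname{Re}z^*X/\|X\|]\le0.11$. This ratio is at least $-1$. It therefore reaches $0.99$ with probability at most $1.11/1.99<0.6$. ∎

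### D.2 Proof for Theorem 3

**Parameters.** Write $\mathcal T=\mathcal T(a,\epsilon)$, and set
$$k=\lfloor r\mathcal T/2\rfloor,\qquad N=\lfloor r\mathcal T/10\rfloor,\qquad J=\frac{\mathcal T}{C_1D},\qquad C_1=\max(100,20/c).$$
Equation (4) gives $r\mathcal T\le d$ and $D\sqrt{a_{k+1}/\epsilon}\ge\mathcal T/2$. For large $C_0$, it follows that
$$4N+r\le k+1\le d,\qquad N\ge r\mathcal T/20,\qquad 2\le J\le cN,\qquad 2500\,\epsilon J^2\le a_{k+1}.$$
Every positive semidefinite matrix of rank at most $4N+r$ and norm at most $2500\epsilon J^2$ therefore satisfies the profile. We identify $\mathcal H$ with a real subspace of $\mathbb R^d$ of dimension $4N$.

**Reduction to phases.** Choose two agents at distance $D$, and give every other agent the zero matrix. In the instances below, a product with one column at the first agent can be computed from one forward and one backward query to $U_1$. The same holds for the second agent and $U_2$.

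Within any $D$ consecutive rounds, neither agent's queries can depend on answers that the other obtains in those rounds. Each such interval can therefore be simulated by two phases. Allowing two extra queries at the end, an algorithm with $T\le c_0\mathcal T$ rounds uses
$$P\le2\lceil T/D\rceil+2\le cJ,\qquad Q\le4rT+2\le cN,$$
provided that $c_0$ is small and $C_0$ is large. Lemma 5 applies.

**Problem (2).** Give the two agents the quadratic forms
$$n\mu J^2\rho\,\|x_2-U_1x_1\|^2\qquad\text{and}\qquad n\mu J^2\rho\,\|x_1-U_2x_2\|^2.$$
Then $\|A\|\le4\mu J^2$. On $\mathcal H$,
$$H=\mu J^2(I-\rho U)(I-\rho U^*).$$
Thus $(I-\rho U^*)H^{-1}b$ is a positive multiple of $X$. Also $\|v\|_H^2=\mu J^2\|(I-\rho U^*)v\|^2$ for $v\in\mathcal H$.

Project a $\frac1{10}$-accurate output onto $\mathcal H$, and apply $I-\rho U^*$ using the two extra queries. The result approximates a positive multiple of $X$ with relative error at most $\frac1{10}$. Its cosine with $X$ is then at least $0.99$. By Lemma 5, this has probability at most $0.6$.

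**Problem (1).** On $\mathcal H\oplus\mathbb R\oplus\mathbb R^{r-1}$, let $s$ denote the middle coordinate. Let $M_1$ and $M_2$ be the matrices of the quadratic forms
$$\|x_2-\rho U_1x_1\|^2\qquad\text{and}\qquad\big\|x_1-\rho U_2x_2-s\sqrt{1-\rho^2}\,b\big\|^2.$$
Both have norm at most $2$. Put $\sigma=625\epsilon J^2$. Give the two agents $n\sigma(2I-M_1)$ and $n\sigma(2I-M_2)$, extended by zero to $\mathbb R^d$. These matrices are positive semidefinite, and $\|A\|\le4\sigma$.

We have $M_1+M_2=L^\top L$, where $L=[\,I-\rho U,\ -\sqrt{1-\rho^2}\,b,\ 0\,]$ is viewed as a real matrix. Its kernel is $\operatorname{span}\{(X,1)\}\oplus\mathbb R^{r-1}$, and $LL^\top\succeq J^{-2}I$. This kernel is therefore the top eigenspace of $A$. It has dimension $r$, and the eigengap is at least $625\epsilon$.

Let $E$ be the orthogonal projection onto this eigenspace. If $x$ is $\epsilon$-accurate, every unit vector in its range is within distance $\frac1{25}$ of the eigenspace. The two spaces have equal dimension, so $\|xx^\top-E\|\le\frac1{25}$.

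Let $e$ be the unit vector of the coordinate $s$. The $\mathcal H$-component of $Ee$ is $X/(1+\|X\|^2)$. Its norm is at least $\frac25$ when $\frac12\le\|X\|\le2$. In that case, the $\mathcal H$-component of $xx^\top e$ has cosine at least $0.99$ with $X$. By Lemma 5, the success probability is at most $0.62$.

In both problems, the success probability over the random instance is below $\frac23$. It is therefore below $\frac23$ for some fixed instance. ∎

### D.3 Proof for Proposition 1

We adapt the odd–even splitting of Arjevani & Shamir (2015) and Scaman et al. (2017) to an arbitrary spectrum. Put $k=K(\Lambda,\eta)-1$, and assume $k\ge1$. By Greenbaum's characterization of the CG count, there is a unit vector $b$ for which $\mathcal K_k(A,b)$ contains no $\eta$-accurate vector.

Choose an orthonormal basis with $e_1=b$ in which $A$ is tridiagonal. Then $\mathcal K_k(A,b)=\operatorname{span}(e_1,\dots,e_k)$, since otherwise the Krylov space would be invariant and would contain the solution.

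Cholesky factorization gives $A=\sum_jv_jv_j^\top$ with $v_j\in\operatorname{span}(e_j,e_{j+1})$, where $e_{d+1}=0$. Give $n$ times the odd terms to one agent, and $n$ times the even terms to an agent at distance $D$ from it.

The first vector outside $\operatorname{span}(e_1,\dots,e_j)$ must be created by the owner of $v_j$, from a vector with nonzero $j$-th coordinate. For $j\ge2$, that agent can first obtain such a vector only from the owner of $v_{j-1}$, at least $D$ rounds after its creation. Leaving $\operatorname{span}(e_1,\dots,e_k)$ therefore takes at least $(k-1)D$ rounds. ∎
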